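\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label={\rm(\roman*)}}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\ox}{\overline{x}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\large\bf Normal Vectors and a Sharp Complexity Threshold\\ for Nonmonotone Variational Inequalities}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
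\end{center}

\noindent{\bf Abstract:}
We determine how much nonmonotonicity the curvature of the feasible set can absorb in a variational inequality. Suppose that the set is $R$-strongly convex and that the operator is $\rho$-hypomonotone and $L$-Lipschitz, with norm at least $\gamma_0$ on the set and at least $\gamma_*$ at some solution. For $\gamma_0+\gamma_*\ge2\rho R$, we give two conceptual algorithms based on normal vectors. The first finds an $\varepsilon$-solution with $O(1+LR^2/\varepsilon)$ oracle calls, which is the optimal rate for monotone problems. The second is polynomial in the dimension and in $\log(1/\varepsilon)$. Neither requires a Minty or weak Minty solution. For $\gamma_0+\gamma_*<2\rho R$, every randomized algorithm needs exponentially many calls at a fixed accuracy, however it chooses its normal vectors. If the feasible set is known in advance and only operator evaluations are counted, the transition moves to $\gamma_*=\rho R$.

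\medskip\noindent\hrulefill

\section{Introduction}

This paper concerns nonmonotone variational inequalities that are tractable because their feasible set is curved. Given a nonempty compact convex set $C\subset\RR^n$ and a continuous operator $T:C\to\RR^n$, the problem is to
\begin{equation}\label{prob}
\text{find } x_*\in C \text{ with } \scal{T(x_*)}{x-x_*}\ge0 \text{ for all } x\in C.
\end{equation}
Its solution set $S_*$ is nonempty by Brouwer's theorem. We call $z\in C$ an \emph{$\varepsilon$-solution} if
\[
\Gap(z):=\max_{y\in C}\scal{T(z)}{z-y}\le\varepsilon .
\]
For a general Lipschitz operator, finding such a point takes exponentially many evaluations \cite{HPV,Rub,ADDYZ}. The usual assumption beyond monotonicity is the \emph{Minty condition}, which asks for a solution of the dual problem
\begin{equation}\label{dual}
\text{find } x_*\in C \text{ with } \scal{T(x)}{x-x_*}\ge0 \text{ for all } x\in C.
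\end{equation}

Bello-Cruz, D\'iaz Mill\'an and Phan \cite{BDP} introduced extragradient algorithms that use nonzero normal vectors of $C$, and proved convergence when every solution of \eqref{prob} solves \eqref{dual}. They left open how the normals should be chosen and how much can be gained from them. Our starting point is their test problem. Its operator is nowhere monotone, and \eqref{dual} is solvable because the solution lies on a circular arc where $T$ is large.

To isolate this effect, recall that $T$ is \emph{$\rho$-hypomonotone} if $T+\rho\Id$ is monotone, and that $C$ is \emph{$R$-strongly convex} if it is an intersection of closed balls of radius $R$. For $\rho\ge0$, $R>0$ and $0\le\gamma_0\le\gamma_*$, let $\mcP=\mcP(\rho,R,\gamma_0,\gamma_*)$ be the class of problems satisfying the following assumptions:
\begin{enumerate}[label=({\bf A\arabic*}),leftmargin=0.5in]
\item $C$ is $R$-strongly convex and $T$ is $\rho$-hypomonotone on $C$.
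\item $\|T(x)\|\ge\gamma_0$ for all $x\in C$, and $\|T(x_*)\|\ge\gamma_*$ for some $x_*\in S_*$.
\end{enumerate}
The computation in \cite[Section~5]{BDP}, made there with $\rho=R=1$ and $\gamma_*\approx2.22$, shows in general that $\gamma_*\ge2\rho R$ implies the Minty condition. We ask how far beyond this range normal vectors can take an algorithm.

\subsection{Known Strategies}

Three known strategies apply to parts of $\mcP$.

\noindent({\bf a}) Separate the current iterate from a solution of \eqref{dual}.

\noindent({\bf b}) Iterate the map that sends $z$ to the minimizer of $\scal{T(z)}{\cdot}$ over $C$.

\noindent({\bf c}) Transfer a multiple of the identity from the constraint to the operator.

Strategy ({\bf a}) is the one in \cite{BDP}. For Lipschitz operators it yields $O(\varepsilon^{-2})$ extragradient steps \cite{DL}, and also polynomial-time ellipsoid algorithms \cite{AFSZ}; see \cite{SFJ} for a version with resolvents. It extends to the weak Minty condition with a small parameter \cite{DDJ,AFSZ}. Section~\ref{s:ex} shows that both conditions can fail in $\mcP$ when $\gamma_*<2\rho R$. Under hypomonotonicity alone, the polynomial-time guarantee in \cite[Proposition~D.5]{ACPSY} stops at an error determined by $\rho$ and the diameter of $C$.

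Strategy ({\bf b}) goes back to the conditional gradient method on strongly convex sets \cite{LP,Dunn}. For nonconvex minimization, Vial \cite{Vial} compared the curvature of the set with that of the objective to obtain global optimality conditions, and algorithms are studied in \cite{BPT,VV}. The map is a contraction when $\gamma_0>LR$, where $L$ is the Lipschitz constant of $T$. This is restrictive, since $L/\rho$ can be arbitrarily large.

Strategy ({\bf c}) is familiar from the trust-region subproblem. If $C$ is a ball of radius $R$ about the origin and $\gamma_*>\rho R$, then $x_*$ also solves the monotone problem for $T+\rho\Id$. This uses the center of the ball. The adaptive Douglas--Rachford algorithm of Dao and Phan \cite{DP} makes a similar transfer between a hypomonotone and a strongly monotone operator. A normal cone operator, however, contains zero at every feasible point, so it is not strongly monotone.

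The influence of the feasible set on complexity was recently studied in \cite{APY}. On the Euclidean ball, affine problems are solvable in polynomial time and quadratic ones are PPAD-complete. Here we place no algebraic restriction on $T$ or $C$.

\subsection{Proposed Schemes}

An \emph{oracle call} returns one of the following: a value of $T$, a projection onto $C$, a minimizer over $C$ of a nonzero linear function, or the whole normal cone of $C$ at a given point. The parameters of the class are known, as are bounds $L$ on the Lipschitz constant and $G$ on the norm of $T$. Arithmetic is exact. Our results are summarized as follows.

\begin{theorem}\label{main}
Consider the problems in $\mcP(\rho,R,\gamma_0,\gamma_*)$ with an $L$-Lipschitz operator.
\begin{enumerate}
\item\label{m1} Let $\gamma_0+\gamma_*\ge2\rho R$. A deterministic algorithm finds an $\varepsilon$-solution with $O(1+LR^2/\varepsilon)$ oracle calls, where the constant is absolute. Another does so with a number of calls and arithmetic operations polynomial in $n$ and $\log(2+(GR+LR^2)/\varepsilon)$.
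\item\label{m2} Let $\gamma_0+\gamma_*<2\rho R$. There are $L,G,\varepsilon,a>0$, independent of $n$, such that for all large $n$, every randomized algorithm making at most $\exp(an)$ oracle calls has probability at most $\exp(-an)$ of finding an $\varepsilon$-solution on some problem in the class.
\item\label{m3} Suppose that $C$ is known and only evaluations of $T$ are counted. If $\gamma_*>\rho R$, then a number of evaluations polynomial in the quantities in \ref{m1} and in $\log(2+(G+LR)/(\gamma_*-\rho R))$ suffices. If $\gamma_*<\rho R$, then the lower bound in \ref{m2} holds even when $C$ is a ball.
\end{enumerate}
\end{theorem}

In particular, $\|T\|\ge\rho R$ on $C$ suffices for the monotone rate, while $\|T\|\ge(1-\eta)\rho R$ allows exponential complexity for every fixed $\eta\in(0,1)$. The line $\gamma_0+\gamma_*=2\rho R$ is also the threshold for uniqueness of the solution (Proposition~\ref{p:class} and Remark~\ref{r:two}).

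The algorithms rest on a particular choice of normal vector. For any $z\in C$, the vector $-T(z)$ is normal to $C$ at the minimizer $c$ of $\scal{T(z)}{\cdot}$. We apply hypomonotonicity at $z$ and curvature at $c$. The terms quadratic in $x_*$ then cancel, leaving a linear inequality for a point on the inward normal ray at $x_*$. We search for that point in place of $x_*$. The argument also covers products of curved sets and curvature measured in an unknown Euclidean norm.

Section~\ref{s:pre} collects the tools and proves this inequality. Sections~\ref{s:N} and~\ref{s:E} analyze two conceptual algorithms, each with two variants. Section~\ref{s:low} proves the lower bounds, Section~\ref{s:ex} gives an example, and Section~\ref{s:con} concludes.

\section{Preliminaries}\label{s:pre}

We write $\BB[x,r]$ for a closed Euclidean ball and $P_C$ for the projection onto $C$. The normal cone is $\mcN_C(x):=\{v:\scal{v}{y-x}\le0\ \forall y\in C\}$ for $x\in C$, and is empty otherwise. For a symmetric positive semidefinite matrix $Q$, we put $\|x\|_Q^2:=\scal{Qx}{x}$. Note that $-T(z)\in\mcN_C(c)$ implies $\Gap(z)=\scal{T(z)}{z-c}$.

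\begin{fact}[see \cite{Vial}]\label{f:ball}
If $C$ is $R$-strongly convex and $u\in\mcN_C(c)$ is a unit vector, then $C\subseteq\BB[c-Ru,R]$. Equivalently, whenever $-p\in\mcN_C(c)$,
\[
\scal{p}{y-c}\ge\frac{\|p\|}{2R}\|y-c\|^2\qquad\forall y\in C.
\]
\end{fact}

\begin{fact}[{see \cite[Theorem~4.1 and its proof]{COZ}}]\label{f:feg}
Let $F:C\to\RR^n$ be monotone and $\ell$-Lipschitz, and let $\hat z$ solve its variational inequality. Given $z_0\in C$ and an integer $m\ge1$, one can compute $z\in C$ and $v\in\mcN_C(z)$ with
\[
\|F(z)+v\|\le21\,\ell\,\|z_0-\hat z\|/m,
\]
using $O(m)$ projections and evaluations of $F$.
\end{fact}
\begin{proof}
Apply the cited theorem to $F\circ P_C$ and $\mcN_C$ with stepsize $\eta=1/(2\ell)$. It bounds the squared residual by $4(4\|z_1-z_0\|^2+\|z_0-\hat z\|^2)/(\eta m)^2$, where $z_1=P_C(z_0-\eta F(z_0))$. Since $\hat z=P_C(\hat z-\eta F(\hat z))$, we have $\|z_1-z_0\|\le\frac52\|z_0-\hat z\|$.
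\end{proof}

\begin{fact}[{see \cite[Chapter~3]{GLS}}]\label{f:ell}
Start the central-cut ellipsoid method in $\RR^m$ from $\BB[0,M]$. If some ball of radius $r$ inside $\BB[0,M]$ lies in the halfspaces kept at the first $N$ steps, then $N\le2m(m+1)\ln(M/r)$. Each update takes $O(m^2)$ operations.
\end{fact}

\begin{fact}[{see \cite[Lemma~2.2]{Ball}}]\label{f:cap}
If $u$ is uniform on the unit sphere of $\RR^m$, then $\Pr(\scal{u}{y}>t\|y\|)\le\exp(-mt^2/2)$ for all $y\in\RR^m$ and $t>0$.
\end{fact}

\subsection{Separation with Normal Vectors}

The next definition states what our algorithms need. It makes sense for any compact convex set.

\begin{definition}\label{d:comp}
Let $Q$ be symmetric and positive semidefinite. Problem \eqref{prob} is \emph{$Q$-compensated} if $T+Q$ is monotone on $C$ and there are $x_*\in S_*$ and $p_*=\tau T(x_*)$, with $\tau\in[0,1]$, such that
\begin{equation}\label{comp}
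\scal{T(z)-p_*}{x_*-c}\ge\|c-x_*\|_Q^2
\quad\text{whenever } z\in C \text{ and } -T(z)\in\mcN_C(c).
\end{equation}
\end{definition}

\begin{proposition}\label{p:class}
If $\gamma_0+\gamma_*\ge2\rho R$, then every problem in $\mcP$ is $\rho\Id$-compensated, with $\|p_*\|\le2\rho R$. If the inequality is strict, then the solution is unique.
\end{proposition}
\begin{proof}
Take $x_*$ from ({\bf A2}) and choose $\tau$ so that $\|p_*\|=\min\{\|T(x_*)\|,2\rho R\}$. Then $\|T(z)\|+\|p_*\|\ge2\rho R$ on $C$. Applying Fact~\ref{f:ball} at $c$ and at $x_*$ gives
\[
\scal{T(z)}{x_*-c}+\scal{p_*}{c-x_*}\ge\frac{\|T(z)\|+\|p_*\|}{2R}\|c-x_*\|^2,
\]
which proves \eqref{comp}. If $y\in S_*$, the same computation with $z=c=y$ and $\tau=1$, together with hypomonotonicity, gives $\rho\|y-x_*\|^2\ge\frac{\gamma_0+\gamma_*}{2R}\|y-x_*\|^2$. This proves uniqueness.
\end{proof}

\begin{remark}\label{r:games}
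Every monotone problem is $0$-compensated, with $\tau=0$. Next, let $C=C_1\times\dots\times C_s$ and $T=(T_1,\dots,T_s)$, as in a game. Suppose that $C_i$ is $R_i$-strongly convex and $\|T_i\|\ge g_i$ on $C$. Fact~\ref{f:ball}, applied in each factor, gives \eqref{comp} with $\tau=1$ and $Q=\operatorname{diag}((g_i/R_i)\Id)$. Factors that are merely convex are allowed and receive a zero block. The problem is therefore compensated whenever $T+Q$ is monotone. Finally, the property survives an invertible change of variables $x=Bx'$, with $T$ replaced by $B^\top TB$ and $Q$ by $B^\top QB$.
\end{remark}

\begin{lemma}\label{l:key}
Let \eqref{prob} be $Q$-compensated and put $q_*:=p_*+2Qx_*$. If $z\in C$, $-T(z)\in\mcN_C(c)$ and $\theta\in[0,1]$, then
\begin{equation}\label{key}
\scal{T(z)+\theta(2Qz-q_*)}{z-c}\ge(1-\theta)\Gap(z)+\theta\|z-c\|_Q^2 .
\end{equation}
\end{lemma}
\begin{proof}
Since $T+Q$ is monotone and $x_*\in S_*$,
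\[
\scal{T(z)-p_*}{z-x_*}=\scal{T(z)-T(x_*)}{z-x_*}+(1-\tau)\scal{T(x_*)}{z-x_*}\ge-\|z-x_*\|_Q^2 .
\]
Adding \eqref{comp}, we obtain
\[
\scal{T(z)-p_*}{z-c}\ge\|c-x_*\|_Q^2-\|z-x_*\|_Q^2=\|z-c\|_Q^2-2\scal{Q(z-x_*)}{z-c}.
\]
This is \eqref{key} for $\theta=1$. For $\theta=0$ it holds with equality, and both sides are affine in $\theta$.
\end{proof}

\section{Conceptual Algorithm with Normal Vectors}\label{s:N}

In this section the problem is $\rho\Id$-compensated with $\rho>0$. We set
\[
\lambda:=\tfrac32\rho,\qquad \ox:=x_*+\frac{p_*}{2\rho}.
\]
The algorithm follows an inexact proximal step by a separation step, as in \cite{SS}. Its update resembles that of \cite{DP}, with a linear minimization in place of the second resolvent.

\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
{\bf Conceptual Algorithm N.} Given $\varepsilon\ge0$.

{\bf Step 0 (Initialization):} Choose $x^0\in C$ and set $k\leftarrow0$.

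{\bf Step 1 (Proximal Step):} Find $z^k\in C$ and $v^k\in\mcN_C(z^k)$ such that
\[
r^k:=T(z^k)+v^k+\lambda(z^k-x^k)
\]
meets the tolerance of the chosen variant.

{\bf Step 2 (Stopping Test):} Find $c^k$ with $-T(z^k)\in\mcN_C(c^k)$. Stop if $\Gap(z^k)=\scal{T(z^k)}{z^k-c^k}\le\varepsilon$.

{\bf Step 3 (Update):} Set $x^{k+1}:=x^k-h_k\dfrac{z^k-c^k}{\|z^k-c^k\|}$ and $k\leftarrow k+1$. Return to Step 1.
\end{minipage}}\end{center}

The two variants are
\begin{align*}
&\varepsilon=0, && h_k:=\sqrt{\Gap(z^k)/(12\rho)}, && r^k=0, && \text{({\bf Variant N.1})}\\
&\varepsilon>0, && h_k:=h:=\sqrt{\varepsilon/(12\rho)}, && \|r^k\|\le\lambda h. && \text{({\bf Variant N.2})}
\end{align*}
Step~1 can always be carried out, since the variational inequality for $T+\lambda(\cdot-x^k)$ has a solution. Step~3 is reached only if $z^k\ne c^k$. The points $x^k$ need not be feasible.

\begin{proposition}\label{p:fejer}
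In both variants, whenever Step~3 is executed,
\[
\|x^{k+1}-\ox\|^2\le\|x^k-\ox\|^2-h_k^2 .
\]
\end{proposition}
\begin{proof}
Drop the index $k$ and put $s:=\|z-c\|$. Both variants satisfy $\Gap(z)\ge8\lambda h^2$ and $\|r\|\le\lambda h$. Lemma~\ref{l:key} with $\theta=3/4$ gives
\[
\scal{T(z)+\lambda(z-\ox)}{z-c}\ge\tfrac14\Gap(z)+\tfrac\lambda2s^2\ge2\lambda h^2+\tfrac\lambda2s^2\ge2\lambda hs .
\]
Since $v\in\mcN_C(z)$, we also have
\[
\scal{T(z)+\lambda(z-x)}{z-c}=\scal{r-v}{z-c}\le\lambda hs .
\]
Subtracting yields $\scal{x-\ox}{z-c}\ge hs$. The claim follows by expanding $\|x-\ox-h(z-c)/s\|^2$.
\end{proof}

In the setting of Proposition~\ref{p:class}, the diameter of $C$ is at most $2R$ and $\|\ox-x_*\|\le R$. Hence
\begin{equation}\label{3R}
\|x^0-\ox\|\le3R .
\end{equation}

\subsection{Convergence Analysis of Variant N.1}

This variant needs no Lipschitz constant. If it stops, then $z^k\in S_*$, so we consider an infinite run.

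\begin{theorem}
We have $\sum_k\Gap(z^k)\le12\rho\|x^0-\ox\|^2$, and every accumulation point of $(z^k)$ lies in $S_*$. For problems in $\mcP$ with $\gamma_0+\gamma_*>2\rho R$, the sequence $(z^k)$ converges to the unique solution.
\end{theorem}
\begin{proof}
Summing the inequalities of Proposition~\ref{p:fejer} gives the first claim. The second follows because $\Gap$ is continuous and nonnegative, and the third from compactness and Proposition~\ref{p:class}.
\end{proof}

\subsection{Convergence Analysis of Variant N.2}

We now count all oracle calls, including those spent in Step~1.

\begin{theorem}\label{t:rate}
Let $\gamma_0+\gamma_*\ge2\rho R$, with $\rho\ge0$. For every problem in $\mcP$ with an $L$-Lipschitz operator, an $\varepsilon$-solution can be found with $O(1+LR^2/\varepsilon)$ oracle calls.
\end{theorem}
\begin{proof}
Since $T$ is $L$-hypomonotone, we may assume $\rho\le L$. One projection provides $x^0\in C$.

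\noindent{\bf Case 1:} $\varepsilon\ge2\rho R^2$. The operator $F:=T+\rho(\cdot-x^0)$ is monotone and $2L$-Lipschitz. Fact~\ref{f:feg} gives $z$ and $v\in\mcN_C(z)$ with $\|F(z)+v\|\le\varepsilon/(4R)$ within the stated number of calls. For $y\in C$,
\[
\scal{T(z)}{z-y}\le\scal{F(z)+v}{z-y}+\rho\scal{z-x^0}{y-z}\le\tfrac\varepsilon2+\tfrac\rho4\|y-x^0\|^2\le\varepsilon .
\]

\noindent{\bf Case 2:} $\varepsilon<2\rho R^2$. Run Variant~N.2. By Proposition~\ref{p:fejer} and \eqref{3R}, Step~3 is executed at most $9R^2/h^2=108\rho R^2/\varepsilon$ times.

The operator $F_k:=T+\lambda(\cdot-x^k)$ is $3L$-Lipschitz and $\frac\rho2$-strongly monotone. Let $\hat z^k$ solve its variational inequality. For $k\ge1$,
\[
\|F_k(z^{k-1})+v^{k-1}\|\le\|r^{k-1}\|+\lambda\|x^k-x^{k-1}\|\le3\rho h,
\]
so strong monotonicity of $F_k+\mcN_C$ gives $\|z^{k-1}-\hat z^k\|\le6h$. Starting from $z^{k-1}$, Fact~\ref{f:feg} therefore reaches the tolerance $\lambda h$ with $O(L/\rho)$ calls. For $k=0$ we start from $x^0$ and use $O(1+LR/(\rho h))$ calls. This is $O(LR^2/\varepsilon)$, because $\rho h\ge\varepsilon/(\sqrt{24}R)$. Adding the counts completes the proof.
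\end{proof}

\begin{remark}
As a dimension-free bound in terms of $L$, $R$ and $\varepsilon$, Theorem~\ref{t:rate} is optimal for deterministic algorithms, already for $\rho=\gamma_0=\gamma_*=0$. Indeed, for monotone affine operators with a zero in $\BB[0,R/2]$, no such algorithm can guarantee $\|T(z)\|$ of smaller order than $LR/k$ after $k$ evaluations \cite{Nem,YR}. On $C=\BB[0,R]$, these operators satisfy $\Gap(z)\ge\frac R2\|T(z)\|$.
\end{remark}

\section{Conceptual Algorithm with Ellipsoid Cuts}\label{s:E}

Inequality \eqref{key} is affine in the pair $(Q,q_*)$. We can therefore search for both at once, without knowing $Q$.

After a translation and a rescaling of the variable and the operator, we assume throughout this section that $0\in C$, that $C$ has diameter at most $1$, and that $T$ is $1$-Lipschitz and bounded by $1$. We also assume that $Q$ has Frobenius norm at most $1$ and that $\varepsilon\in(0,1)$. For problems in $\mcP$, with $Q=\rho\Id$ and $\rho\le L$, this normalization divides $\varepsilon$ by $2R\max\{G,2\sqrt n\,LR\}$ and preserves the ratios between $\gamma_0$, $\gamma_*$ and $\rho R$.

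The following subroutine is essentially known; compare \cite{STW} and \cite[Theorem~2.7]{DFZ}. We prove it for our oracle model.

\begin{lemma}\label{l:inner}
Let $F:C\to\RR^n$ be $\ell$-Lipschitz and bounded by $\ell$, where $\ell\ge1$, and let $\delta\in(0,1)$. With work polynomial in $n$ and $\log(2\ell/\delta)$, one can find either $x,y\in C$ with $\scal{F(x)-F(y)}{x-y}<0$, or $z\in C$ with $\scal{F(z)}{z-y}\le\delta$ for all $y\in C$.
\end{lemma}
\begin{proof}
Put $\eta:=\delta/2$, $\beta:=\eta/(\ell+\eta)^2$ and $\nu:=\eta/(\ell+1+1/\beta)$. Define $F_\eta:=F+\eta\Id$ and
\[
\Phi(w):=P_C\big(P_C(w)-\beta F_\eta(P_C(w))\big).
\]
Run the ellipsoid method from $\BB[0,2]$. At the center $w^k$, compute $s^k:=w^k-\Phi(w^k)$. If $\|s^k\|>\nu$, keep the halfspace $\scal{s^k}{w-w^k}\le0$.

If $\|s^k\|\le\nu$, return $z:=P_C(w^k)$. Indeed, $z':=\Phi(w^k)\in C$ satisfies $\|z-z'\|\le\nu$, and the projection inequality gives $\beta\scal{F_\eta(z)}{z'-y}\le\scal{z-z'}{z'-y}\le\nu$ for $y\in C$. Thus
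\[
\scal{F(z)}{z-y}\le\eta+(\ell+1)\nu+\nu/\beta=\delta .
\]

Once more than $2n(n+1)\ln(4/\nu)$ cuts have been made, test monotonicity of $F$ on all pairs of the points $P_C(w^k)$. We claim that some pair fails. Otherwise $\Phi$ is nonexpansive on the set of centers, because $1-2\beta\eta+\beta^2(\ell+\eta)^2\le1$. By Kirszbraun's theorem, followed by composition with $P_C$, this restriction extends to a nonexpansive map from $\RR^n$ to $C$. The extension has a fixed point $y\in C$. Then $\|\Phi(w^k)-y\|\le\|w^k-y\|$, that is, $\scal{s^k}{y-w^k}\le-\|s^k\|^2/2$. Hence $\BB[y,\nu/2]$ survives every cut, contrary to Fact~\ref{f:ell}.
\end{proof}

The next algorithm works in the Euclidean space of pairs $(A,b)$, where $A$ is a symmetric $n\times n$ matrix, measured in the Frobenius norm, and $b\in\RR^n$.

\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
{\bf Conceptual Algorithm E.} Given $\varepsilon,\sigma\in(0,1)$ and a map $c:C\to C$.

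{\bf Step 0 (Initialization):} Start the ellipsoid method from $\BB[0,M]$, where $M:=\sqrt n+4$.

{\bf Step 1 (Auxiliary Problem):} Let $w^k=(A_k,b^k)$ be the center. If $\|w^k\|>M$, keep $\scal{w^k}{w-w^k}\le0$ and go to Step 4. Otherwise apply Lemma~\ref{l:inner} to $F(x):=T(x)+A_kx-b^k$ with $\delta=\sigma/4$.

{\bf Step 2 (Monotonicity Cut):} If a pair $x,y$ is returned, keep
$\scal{(A-A_k)(x-y)}{x-y}\ge0$ and go to Step 4.

{\bf Step 3 (Normal Cut):} If a point $z$ is returned and $\Gap(z)\le\varepsilon$, stop. Otherwise keep
$\scal{(A-A_k)z-(b-b^k)}{z-c(z)}\ge0$.

{\bf Step 4:} Update the ellipsoid and return to Step 1.
\end{minipage}}\end{center}

The two variants are
\begin{align*}
c(z)&\in\operatorname*{argmin}_{y\in C}\ \scal{T(z)}{y}, &&\text{({\bf Variant E.1})}\\
c(z)&\in\operatorname*{argmin}_{y\in C}\ \Big\{\scal{T(z)}{y}-\frac\rho2\|y-z\|^2\Big\}. &&\text{({\bf Variant E.2})}
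\end{align*}

\begin{proposition}\label{p:ell}
Suppose that some pair $(\bar A,\bar b)$ of norm at most $3$ makes $T+\bar A$ monotone and satisfies
\begin{equation}\label{margin}
\scal{T(z)+\bar Az-\bar b}{z-c(z)}\ge\sigma\qquad\text{whenever }\Gap(z)>\varepsilon .
\end{equation}
Then Algorithm~E stops. The numbers of oracle calls, evaluations of $c$ and arithmetic operations are polynomial in $n$ and $\log(2/\sigma)$.
\end{proposition}
\begin{proof}
Let $\mathcal B$ be the ball of radius $\sigma/6$ about $(\bar A+\frac\sigma6\Id,\bar b)$. It lies in $\BB[0,M]$, so the cut in Step~1 keeps it. For $(A,b)\in\mathcal B$, the matrix $A-\bar A$ is positive semidefinite with operator norm at most $\sigma/3$. Hence $T+A$ is monotone, and
\[
\scal{T(z)+Az-b}{z-c(z)}\ge\sigma/2\qquad\text{whenever }\Gap(z)>\varepsilon .
\]
In Step~2 the operator $T+A_k$ violates monotonicity at $x,y$. In Step~3 we have $\scal{T(z)+A_kz-b^k}{z-c(z)}\le\sigma/4$. By subtraction, every point of $\mathcal B$ satisfies these cuts strictly; in particular, the cuts are nontrivial. Fact~\ref{f:ell} now bounds the number of iterations by $O(n^4\log(M/\sigma))$. Each iteration uses Lemma~\ref{l:inner} at most once, with $\ell=1+2M$.
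\end{proof}

\subsection{Convergence Analysis of Variant E.1}

\begin{theorem}\label{t:poly}
Let \eqref{prob} be $Q$-compensated for some $Q$, which need not be known. With $\sigma=\varepsilon/2$, Variant~E.1 finds an $\varepsilon$-solution using a number of oracle calls and arithmetic operations polynomial in $n$ and $\log(2/\varepsilon)$.
\end{theorem}
\begin{proof}
The pair $(\bar A,\bar b):=(Q,q_*/2)$ has norm at most $3$. Lemma~\ref{l:key} with $\theta=1/2$ gives \eqref{margin}, and evaluating $c$ takes at most two oracle calls.
\end{proof}

Together with Proposition~\ref{p:class} and Theorem~\ref{t:rate}, this proves Theorem~\ref{main}\ref{m1}. It also covers the problems in Remark~\ref{r:games}.

\subsection{Convergence Analysis of Variant E.2}

For $\rho>0$, the point $c(z)$ is now a farthest point of $C$ from $z+T(z)/\rho$. It may be hard to compute, but when $C$ is known it requires only one evaluation of $T$.

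\begin{theorem}\label{t:known}
Let $\mu:=\gamma_*/R-\rho>0$ and $\sigma:=\min\{1/2,\mu\varepsilon^2/8\}$. For every problem in $\mcP$, Variant~E.2 finds an $\varepsilon$-solution using a number of evaluations of $T$ polynomial in $n$ and $\log(2/\sigma)$.
\end{theorem}
\begin{proof}
Take $x_*$ from ({\bf A2}). Put $p:=\rho R\,T(x_*)/\|T(x_*)\|$, $\bar A:=\rho\Id$ and $\bar b:=p+\rho x_*$. The pair $(\bar A,\bar b)$ has norm at most $3$. Fix $z\in C$, and write $c:=c(z)$ and $u:=T(z)+\rho z$.

The definition of $c$ gives $\scal{u}{x_*-c}\ge\frac\rho2(\|x_*\|^2-\|c\|^2)$. Fact~\ref{f:ball} gives $\scal{p}{c-x_*}\ge\frac\rho2\|c-x_*\|^2$, which is the same as $\scal{\bar b}{c-x_*}\ge\frac\rho2(\|c\|^2-\|x_*\|^2)$. Therefore $\scal{u-\bar b}{x_*-c}\ge0$.

Next, $T(x_*)-p$ is a positive multiple of $T(x_*)$ with norm at least $\mu R$. Hypomonotonicity and Fact~\ref{f:ball} yield
\[
\scal{u-\bar b}{z-x_*}\ge\scal{T(x_*)-p}{z-x_*}\ge\tfrac\mu2\|z-x_*\|^2 .
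\]
Thus $\scal{u-\bar b}{z-c}\ge\frac\mu2\|z-x_*\|^2$. Finally, for $y\in C$,
\[
\scal{T(z)}{z-y}\le\scal{T(z)}{z-x_*}+\scal{T(z)-T(x_*)}{x_*-y}\le2\|z-x_*\| .
\]
So $\Gap(z)>\varepsilon$ implies $\|z-x_*\|>\varepsilon/2$, and \eqref{margin} holds.
\end{proof}

\section{Lower Bounds}\label{s:low}

Both lower bounds concern $\rho>0$, so we rescale to $\rho=R=1$. Our feasible sets lie in the unit ball, and we allow $T$ to be evaluated anywhere in that ball.

We begin with the hardness of Euclidean fixed points. This is due to Rubinstein \cite{Rub}, building on \cite{HPV}; see also \cite{ADDYZ}. We give a short proof of the exact form we need. It uses a hidden path, as those papers do, and a map in the spirit of \cite{LS}.

\begin{lemma}\label{l:brouwer}
There are absolute constants $\Lambda,a_0>0$ such that, for all large $m$, there is a random $\Lambda$-Lipschitz map $f:\RR^m\to\BB[0,1]$ with the following property. An algorithm making at most $\exp(a_0m)$ evaluations of $f$ outputs $y$ with $\|f(y)-y\|<1/30$ with probability at most $\exp(-a_0m)$.
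\end{lemma}
\begin{proof}
Put $a_0:=10^{-5}$, $K:=\lfloor\exp(a_0m)\rfloor+1$ and $N:=3K$. Draw independent uniform unit vectors $u_0,\dots,u_N$. Let $E$ be the event that $|\scal{u_i}{u_j}|\le1/100$ for all $i\ne j$. Outside $E$, set $f\equiv u_0$.

\smallskip\noindent\emph{The map.} On $E$, let $\pi:\RR\to\RR^m$ interpolate $\pi(i)=u_i$ linearly and be constant on each side of $[0,N]$. Denote its image by $\Gamma$ and put $s(y):=30\operatorname{dist}(y,\Gamma)$. If $s(y)\le3$, then $y$ is within $1/10$ of some segment $[u_j,u_{j+1}]$. For any such $j$,
\begin{equation}\label{near}
\max_{i\in\{j,j+1\}}\scal{y}{u_i}\ge0.39,\qquad \scal{y}{u_i}\le0.11\quad\text{for } i\notin\{j,j+1\}.
\end{equation}
Let $\omega_i(y):=\max\{\scal{y}{u_i}-\frac14,0\}$ and $t(y):=\sum_ii\,\omega_i(y)/\sum_i\omega_i(y)$. Near such a point, $t=j+\omega_{j+1}/(\omega_j+\omega_{j+1})$, with denominator at least $0.1$. Hence $t\in[j,j+1]$, and $t$ is locally Lipschitz with an absolute constant. Writing $s=s(y)$ and $t=t(y)$, define
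\[
f(y):=\begin{cases}
\pi(t+3), & s\le1,\\
\pi(t+9-6s), & 1\le s\le2,\\
(3-s)\,\pi(t-3)+(s-2)\,u_0, & 2\le s\le3,\\
u_0, & s\ge3.
\end{cases}
\]
The pieces agree where they meet. Thus $f$ is locally, and hence globally, Lipschitz with an absolute constant $\Lambda$.

\smallskip\noindent\emph{Approximate fixed points.} If $s\ge1$ and $f(y)\in\Gamma$, then $\|f(y)-y\|\ge1/30$. This leaves two cases: $s\le1$, and $2\le s\le3$ with $t>3$. In the latter, $f(y)$ is a convex combination of vectors $u_i$ with $i\le j-2$. In the former, unless $j=N-1$, it is a convex combination of vectors $u_i$ with $i\ge j+2$. Either way $\scal{f(y)}{u_i}\le0.01$ for $i\in\{j,j+1\}$, and \eqref{near} gives $\|f(y)-y\|\ge0.38$.

Let $\iota(y)$ be the largest $i$ with $\scal{y}{u_i}>1/4$, and set $\iota(y):=0$ if there is none or if $\|y\|>2$. We have shown that, on $E$, the inequality $\|f(y)-y\|<1/30$ forces $\iota(y)\ge N-1$.

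\smallskip\noindent\emph{Queries.} On $E$, if $\iota(y)\le l\le N-3$, then $f(y)$ equals the value of the map constructed from $u_0,\dots,u_{l+3}$ alone. Indeed, both values are $u_0$ if $s(y)>3$. Otherwise, by \eqref{near}, every segment within $1/10$ of $y$ has $j\le l$. So $s(y)$ and $t(y)$ are unchanged by the truncation, and $t(y)\le l$.

Fix the random bits of the algorithm and count its output as a last query. Consider the run in which the $k$th query $y^k$, $1\le k\le K$, is answered by the map constructed from $u_0,\dots,u_{3k}$. Then $y^k$ is independent of all $u_i$ with $i>3k-3$. By Fact~\ref{f:cap}, except with probability
\[
(N+1)^2\exp(-m/20000)+KN\exp(-m/128)\le\exp(-a_0m),
\]
the event $E$ holds and $\iota(y^k)\le3k-3$ for all $k$. In that case this run is the true run on $f$, and its output has $\iota\le N-3$.
\end{proof}

\subsection{A Known Feasible Set}

Let $n=m+1$ and write $x=(y,t)\in\RR^m\times\RR$. Put $e:=(0,1)$, let $B$ be the unit ball of $\RR^n$, and let $P$ be the projection onto the unit ball of $\RR^m$. Fix $g\in(0,1)$. Choose $\alpha\in(0,1)$ with $g(1+\alpha\Lambda)\le1$, and $\zeta>0$ with $\zeta^2\le\alpha/90$. With $f$ from Lemma~\ref{l:brouwer}, define
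\begin{equation}\label{T0}
\varphi:=(1-\alpha)P+\alpha f\circ P,\qquad T_0(y,t):=-g\,\big(\zeta\varphi(y/\zeta),\,1\big).
\end{equation}
The operator $T_0$ is $1$-Lipschitz. Where $\|y\|>\zeta$, its local Lipschitz constant is at most $\zeta/\|y\|$, by the corresponding property of $P$. Since $\|\varphi\|\le1$,
\begin{equation}\label{T0b}
\scal{T_0(x)}{e}=-g,\qquad\|T_0(x)+ge\|\le\zeta,\qquad c_0(x):=-\frac{T_0(x)}{\|T_0(x)\|}\in\BB[e,\zeta].
\end{equation}

\begin{proposition}\label{p:ball}
Let $\varepsilon:=\frac g2(\zeta\alpha/90)^2$ and let $m$ be large. An algorithm making at most $\exp(a_0m)$ evaluations of $T_0$ finds an $\varepsilon$-solution on $B$ with probability at most $\exp(-a_0m)$.
\end{proposition}
\begin{proof}
For $x=(y,t)\in B$,
\[
\Gap(x)=\|T_0(x)\|\big(1-\scal{c_0(x)}{x}\big)\ge\tfrac g2\|x-c_0(x)\|^2 .
\]
An $\varepsilon$-solution therefore satisfies $\|x-c_0(x)\|\le\zeta\alpha/90$. Put $y':=y/\zeta$. The first block of $c_0(x)$ differs from $\zeta\varphi(y')$ by at most $\zeta^3\le\zeta\alpha/90$, so $\|y'-\varphi(y')\|\le\alpha/45$. Since $\varphi(y')$ lies in the unit ball,
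\[
\alpha\|P(y')-f(P(y'))\|=\|P(y')-\varphi(y')\|\le\|y'-\varphi(y')\|\le\alpha/45 .
\]
Each evaluation of $T_0$ takes one evaluation of $f$, so Lemma~\ref{l:brouwer} applies.
\end{proof}

If $\gamma_*<1$, choose $g\in(\gamma_*,1)$. Then $(B,T_0)$ belongs to $\mcP$ for every $f$. Averaging over $f$ provides, for each algorithm, a fixed problem on which its success probability is at most $\exp(-a_0m)$. With Theorem~\ref{t:known}, this proves Theorem~\ref{main}\ref{m3}.

\subsection{A Feasible Set Given by Oracles}

We now add to this hard problem a second solution, at which the operator is large. Both the set and the operator must change, and neither change may be visible to the algorithm.

Assume $\gamma_0+\gamma_*<2$, so that $\gamma_0<1$. Choose constants with
\[
\gamma_0<g<1,\qquad \max\{\gamma_*,g\}<\gamma<2-g,\qquad \frac{g+\gamma}2<\kappa<1,
\]
and put $\beta:=\sqrt{\gamma^2-g^2}$. Let $d>0$ be small, as specified below, and set $r:=d^{3/2}$ and $\omega:=\beta/d$. Then choose $\delta\in(0,d^3]$, and finally $\zeta$ in \eqref{T0}, so small that
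\begin{equation}\label{small}
\frac{\kappa+\omega}{\ln(d/\delta)}\le\frac{1-\kappa}2,\qquad\frac\zeta\delta\le\frac{1-\kappa}2 .
\end{equation}
None of these constants depends on $n$. The reference problem is $(C_0,T_0)$, where $C_0:=B\cap\BB[e,r]$.

Let $w_1,w_2$ be orthonormal vectors orthogonal to $e$, and let $\Pi$ be the orthogonal projection onto their span. Define $J$ on that span by $Jw_1=w_2$ and $Jw_2=-w_1$. Let $\chi(s)$ equal $0$ for $s\le\delta$, $\ln(s/\delta)/\ln(d/\delta)$ for $\delta\le s\le d$, and $1$ for $s\ge d$. Set
\begin{align*}
T(x)&:=T_0(x)-\chi(\|\Pi x\|)\,(\kappa\Pi x+\omega J\Pi x),\\
x_*&:=d\,w_1+\sqrt{1-d^2}\,e,\qquad p:=-T(x_*),\qquad B_*:=\BB\big[x_*-p/\|p\|,\,1\big],\\
D&:=\bigcap\big\{\BB[e-(1-r)u,\,1]:\ \|u\|=1,\ \|\Pi u\|\le\delta/r\big\},\\
C&:=B\cap D\cap B_* .
\end{align*}

\begin{proposition}\label{p:plant}
If $d$ is small enough in terms of $g,\gamma,\kappa,\gamma_*$, then $(C,T)\in\mcP(1,1,\gamma_0,\gamma_*)$. The Lipschitz constant of $T$ and its norm on $B$ are bounded independently of $n$. On the open set $U:=\{x:\|\Pi x\|<\delta\}$, we have $T=T_0$ and $C\cap U=C_0\cap U$.
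\end{proposition}
\begin{proof}
\emph{The operator.} Clearly $T=T_0$ on $U$. Also $\scal{T(x)}{e}=-g$, so $\|T\|\ge g>\gamma_0$. Put $V:=T-T_0$. Almost everywhere, its derivative is
\[
-\chi(\|\Pi x\|)(\kappa\Pi+\omega J\Pi)
\]
plus a matrix of norm at most $(\kappa+\omega)\sup_s s\chi'(s)\le(1-\kappa)/2$. Hence $T$ is $(2+\omega)$-Lipschitz, and $\|T\|\le3+\omega$ on $B$.

The matrix $J\Pi$ is skew-symmetric, so $\scal{V'(x)h}{h}\ge-\frac{1+\kappa}2\|h\|^2$. Outside $U$ we have $\|y\|\ge\delta$, and thus $\|T_0'(x)\|\le(1-\kappa)/2$ by \eqref{small}. On $U$ we have $\|T'(x)\|\le1$. Therefore $\scal{T'(x)h}{h}\ge-\|h\|^2$ for almost every $x$ and all $h$. Since $T$ is Lipschitz on $\RR^n$, it is $1$-hypomonotone.

\smallskip\noindent\emph{The set $D$.} Every ball in its definition contains $\BB[e,r]$. If $x\in U$ and $\|x-e\|>r$, then $u:=(x-e)/\|x-e\|$ satisfies $\|\Pi u\|\le\delta/r$, and the corresponding ball excludes $x$. So $D\cap U=\BB[e,r]\cap U$. Moreover, for each admissible $u$,
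\[
\|x_*-e+(1-r)u\|^2\le2d^2+2(d\delta/r+d^2)+(1-r)^2\le1-r+6d^2\le1,
\]
provided $d\le1/36$. Thus $x_*\in D$.

\smallskip\noindent\emph{The ball $B_*$.} Below, the implied constants depend only on $g,\gamma,\kappa$. By \eqref{T0b} and $\zeta\le\delta\le d^3$,
\[
p=ge+\kappa d\,w_1+\beta w_2+O(d^3),\qquad\|p\|=\gamma+O(d^2).
\]
Let $z\in C_0\cap U$. Then $\scal{e}{z}\le1$, $\|\Pi z\|<d^3$ and $\|x_*-z\|\le d+O(d^{3/2})$. It follows that
\[
\scal{p}{x_*-z}\ge\Big(\kappa-\frac g2\Big)d^2-O(d^3),\qquad
\frac{\|p\|}2\|x_*-z\|^2\le\frac\gamma2d^2+O(d^{5/2}).
\]
Since $\kappa>(g+\gamma)/2$, for small $d$ we get $\scal{p}{x_*-z}\ge\frac{\|p\|}2\|x_*-z\|^2$. This says that $z\in B_*$. Hence $C\cap U=C_0\cap U$.

\smallskip\noindent\emph{The solution.} The set $C$ is an intersection of unit balls and contains $x_*$. Since $p\in\mcN_{B_*}(x_*)\subseteq\mcN_C(x_*)$, the point $x_*$ solves \eqref{prob}. Finally, $\|T(x_*)\|=\|p\|\ge\gamma_*$ for small $d$.
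\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}\ref{m2}]
Draw the orthonormal pair $w_1,w_2$ uniformly in $e^\perp$, independently of $f$. Call $q=(y,t)$ \emph{blind} if $\|\Pi q\|\le\frac\delta2\|y\|$. By Fact~\ref{f:cap}, a fixed vector is blind except with probability at most $4\exp(-m\delta^2/16)$.

A call at a blind vector $q$ receives the same answer from $(C,T)$ and $(C_0,T_0)$. For an evaluation or a normal cone at $q\in B$, this holds because $q$ lies in the open set $U$. For $q\notin B$, both normal cones are empty. For a projection or a linear minimization, the answer for $C_0$ is unique. As $C_0$ is invariant under all orthogonal maps fixing $e$, that answer lies in $\operatorname{span}\{e,q\}\cap B\subset U$. It is therefore a local minimizer of the same convex function over $C$, and hence the unique global one.

Run the algorithm on $(C_0,T_0)$, and let $z$ be its output. If $z\notin B$, it is infeasible for both problems. Otherwise append two calls, which evaluate the operator at $z$ and minimize the resulting linear function. This run is independent of $w_1,w_2$. If the algorithm makes at most $K$ calls, then all calls are blind except with probability $4(K+2)\exp(-m\delta^2/16)$. When they are, the run on $(C,T)$ is identical, and $z$ is an $\varepsilon$-solution of one problem exactly when it is one of the other.

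By \eqref{T0b}, we have $c_0(z)\in C_0$, so an $\varepsilon$-solution of $(C_0,T_0)$ is one of $(B,T_0)$. The set $C_0$ does not depend on $f$. With $\varepsilon$ from Proposition~\ref{p:ball} and $K\le\exp(a_0m)$, the success probability on $(C,T)$ is thus at most
\[
\exp(-a_0m)+4(K+2)\exp(-m\delta^2/16).
\]
Take $a:=\min\{a_0/2,\delta^2/64\}$ and $K\le\exp(an)$. For large $n$, this probability is at most $\exp(-an)$. Averaging over $f,w_1,w_2$ gives a fixed problem with the same bound.
\end{proof}

\begin{remark}\label{r:two}
Every solution of $(B,T_0)$ lies in $B\cap\BB[e,\zeta]\subset C_0\cap U$, so it also solves $(C,T)$ and differs from $x_*$. Hence uniqueness fails in $\mcP$ whenever $\gamma_0+\gamma_*<2\rho R$.
\end{remark}

\section{An Example}\label{s:ex}

We check that the tractable range is not covered by the Minty condition or by its weak form.

\begin{example}
Let $C$ be the unit ball of $\RR^3$. For $\gamma\in(1,2)$ and $\omega>0$, define
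\[
T(x):=\Big(-\omega x_2,\ \omega x_1,\ 2\sqrt{x_1^2+x_2^2}-\gamma\Big).
\]
\end{example}

\noindent{\bf Part 1:} (The class.) Write $s(x):=\sqrt{x_1^2+x_2^2}$. Then
\[
\scal{T(x)-T(y)}{x-y}=2\big(s(x)-s(y)\big)(x_3-y_3)\ge-\|x-y\|^2,
\]
so we can take $\rho=R=1$. The point $x_*=(0,0,1)$ is a solution with $\|T(x_*)\|=\gamma=:\gamma_*$. Minimizing $\omega^2s^2+(2s-\gamma)^2$ over $s$ shows that we can take $\gamma_0=\gamma\omega/\sqrt{\omega^2+4}$. For each $\gamma\in(1,2)$ and all large $\omega$, we thus have $\gamma_0+\gamma_*>2$, and $x_*$ is the only solution.

\smallskip\noindent{\bf Part 2:} (No Minty solution.) By continuity, a solution of \eqref{dual} also solves \eqref{prob}, so it could only be $x_*$. But at $z=(1,0,0)$ we have $\scal{T(z)}{z-x_*}=\gamma-2<0$.

\smallskip\noindent{\bf Part 3:} (No bounded weak Minty parameter.) The weak Minty condition with parameter $\nu$ asks for a solution $x_*$ with $\scal{w}{z-x_*}\ge-\nu\|w\|^2$ for all $z\in C$ and $w\in T(z)+\mcN_C(z)$. Take $\omega\in(0,1]$ and $\gamma=2-\omega/2$. Then $\gamma_0\ge\frac{3\omega}{2\sqrt5}>\frac\omega2$, so again $\gamma_0+\gamma_*>2$. At the same point $z$,
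\[
\scal{T(z)}{z-x_*}=-\frac2{5\omega}\|T(z)\|^2 .
\]
The required $\nu$ tends to infinity as $\omega\to0$, while $L\le\sqrt5$. The bound of Theorem~\ref{t:rate} is uniform over this family.

\section{Conclusion}\label{s:con}

Normal vectors extend the tractable range on strongly convex sets from the Minty range $\gamma_*\ge2\rho R$ to $\gamma_0+\gamma_*\ge2\rho R$, at the rate of monotone problems. No algorithm with oracle access to $T$ and $C$ can go further. For $\gamma_0=0$, this shows that the constant $2$ in the example of \cite{BDP} is exactly the limit of tractability. When $\rho R<\gamma_*<2\rho R-\gamma_0$, the difficulty lies in learning the feasible set, since polynomially many evaluations of $T$ would suffice if the set were known.

We have not settled the borderline case $\gamma_0<\gamma_*=\rho R$ for a known feasible set. It would also be useful to know the best dimension-free rate as a function of a positive margin $\gamma_0+\gamma_*-2\rho R$.

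\end{document}
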